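\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Wasserstein Radius Guarantee\\
for Wind Power Planning under Decision-dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the probabilistic guarantee in the wind farm planning model of Chen, Chen, Cui, Hu, and Xu. It says that a Wasserstein ball whose radius is a prescribed multiple of the sample standard deviation contains a log-concave data-generating distribution with high probability. The original proof combines three imported theorems with a separate concentration argument for the sample variance. We give a short, self-contained proof that measures scale by the Gini mean difference. A one-line integral inequality bounds the Wasserstein error by this scale times the error of a standard logistic sample. The triangle inequality then replaces the true scale by the empirical one. We obtain the same radius, with explicit absolute constants, for every order $1\le p<2$. The boundedness assumption is not needed, and the failure probability is the nominal level $\beta$ rather than the larger level $\beta'$ of the original theorem. The out-of-sample guarantee follows directly.
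\end{abstract}

\section{Introduction}\label{sec:intro}

The variability of a wind portfolio depends on how turbines are divided among sites. A planner who hedges against sampling error should therefore let the size of the hedge depend on the plan. Wasserstein distributionally robust optimization \citep{MEK} allows this through ambiguity sets that move with the decision \citep{Noyan,FJ}. \citet{Chen} place such a set on the aggregated wind output and take its radius proportional to the sample standard deviation of that output. Their main guarantee (their Theorem~2) is that the set contains the true distribution with high probability when wind resources are log-concave and bounded. Their out-of-sample bound (their Theorem~4) is a consequence.

The proof of this guarantee rests on three results that are quoted from the literature. These are a bound on the Poincar\'e constant of a general log-concave law \citep[Corollary~4.3]{Bobkov}, a concentration inequality for the empirical Wasserstein distance \citep{BL}, and a bound on the mean of that distance for log-concave laws \citep[Corollary~6.10]{BL}. Together they give a radius in terms of the true variance. To reach the sample variance, \citet{Chen} add two sub-exponential tail estimates and optimize over a splitting parameter. This second stage is the source of both the boundedness assumption and the loss of confidence.

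Both stages become shorter if scale is measured by the Gini mean difference $\E|Y-Y'|$, where $Y'$ is an independent copy of $Y$. We use it in a comparison with the logistic distribution. The comparison itself is known. \citet[Section~2.3]{RBI}, refining \citet{BH}, use it to bound Poincar\'e constants in terms of $\sup F(1-F)/f$, where $F$ and $f$ are the distribution function and the density. Related isoperimetric bounds use the mean absolute deviation \citep{KLS} or the density at the median \citep{Bobkov,Saumard}. For the logistic sample we follow the plan of \citet{BL}, who bound the mean through order statistics and the tail through a Poincar\'e inequality, the latter in the manner of \citet{GM} and \citet{AS}. The logistic Poincar\'e constant is due to \citet{BBC}. For this one explicit law each step takes a few lines, and we prove all of them.

The contributions of this paper are the following.
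\begin{enumerate}
\item We show that $F(1-F)/f$ is at most the Gini mean difference. This reduces every log-concave law, sample by sample, to the logistic law, and none of the three quoted theorems is used.
\item We pass from the true scale to the sample scale by a deterministic inequality. This replaces the whole second stage of the original proof. We have not seen this step or the preceding bound elsewhere.
\item We recover Lemma~1 and Theorems~1, 2, and~4 of \citet{Chen} for all $1\le p<2$, with $C_1=100$ and $C_2=125$. We drop boundedness, replace $\beta'$ by $\beta$, and give a sample size threshold that is independent of the distribution and the decision.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} recalls the part of the model that the guarantee involves. Section~\ref{sec:set} states the radius guarantee and the two lemmas behind it. Section~\ref{sec:reform} derives the out-of-sample bound, and Section~\ref{sec:concl} concludes. Complete proofs are in Appendices~\ref{app:set} and~\ref{app:reform}.

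\subsection{Notation}
We write $[t]_+=\max\{t,0\}$, $\delta_y$ for the unit mass at $y$, and $\bm a\cdot\bm x$ for the componentwise product. For distributions $\nu,\nu'$ on $\R$, the distance $W_p(\nu,\nu')$ is the infimum of $(\E|A-B|^p)^{1/p}$ over couplings $A\sim\nu$, $B\sim\nu'$. The Gini mean difference of $\nu$ is
\[
\Delta(\nu)=\iint|y-y'|\,\nu(dy)\,\nu(dy').
\]
The symbol $\Lambda$ denotes both the standard logistic law and its distribution function $\Lambda(v)=1/(1+e^{-v})$, which satisfies $\Lambda'=\Lambda(1-\Lambda)$.

\section{Planning and Operations Model}\label{sec:model}

The guarantee concerns one scenario and one time period, so we omit those indices. The transmission constraints and the solution algorithm of \citet{Chen} play no role in it.

\subsection{Uncertain Variables}
Let $x_w$ be the number of turbines at site $w$, and let $\xi_w$ be the random output of one turbine there. The data $\hat{\bm\xi}_1,\dots,\hat{\bm\xi}_N$ are independent copies of $\bm\xi=(\xi_w)_w$. We keep two of the three original assumptions.

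\begin{assumption}\label{as:lc}
The vector $\bm\xi$ has a log-concave law.
\end{assumption}

\begin{assumption}\label{as:lin}
The farm at site $w$ produces $x_w\xi_w$.
\end{assumption}

Fix a decision $\bm x$ and a coefficient vector $\bm a$. Let $\mu$ be the law of $Y=\sum_w a_wx_w\xi_w$. Let $Y_1,\dots,Y_N$ be its observed values and $\hat\mu=\frac1N\sum_i\delta_{Y_i}$. If $\bm\Sigma$ and $\widehat{\bm\Sigma}$ are the true and sample covariance matrices, the true and sample variances of $Y$ are
\[
\sigma^2=(\bm a\cdot\bm x)^\top\bm\Sigma(\bm a\cdot\bm x),\qquad
\hat\sigma^2=(\bm a\cdot\bm x)^\top\widehat{\bm\Sigma}(\bm a\cdot\bm x)=\frac1{N-1}\sum_i(Y_i-\bar Y)^2\quad(N\ge2).
\]
As a linear image of a log-concave law, $\mu$ is a point mass or has a log-concave density, and all its moments are finite \citep{Borell}.

\subsection{Second-stage Cost}
For the second stage, $\bm a=(1,\dots,1)$ and $Y$ is the total wind output. Let $\bar y$ be its forecast. Generator $g$ has reserves $\bar r_g,\underline r_g\ge0$ and unit adjustment costs $UA_g,DA_g$. Curtailment and load shedding have unit costs $WC,LS\ge0$. After the auxiliary variables are eliminated, the second-stage linear program has value
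\begin{equation}\label{eq:h}
h(y)=\min_{-\bar r_g\le\alpha_g\le\underline r_g}\Big\{\sum_g\max\{DA_g\alpha_g,-UA_g\alpha_g\}+\ell\Big(y-\bar y-\sum_g\alpha_g\Big)\Big\},
\end{equation}
where $\ell(t)=WC[t]_++LS[-t]_+$.

\section{Radius of the Decision-dependent Ambiguity Set}\label{sec:set}

This section first reduces the Wasserstein error to a distribution-free quantity and then reads off the radius. We assume $\sigma>0$. Otherwise $\hat\mu=\mu$, and every closed ball around $\hat\mu$ contains $\mu$.

Fix $1\le p<2$ and $\beta\in(0,1)$, and put
\begin{equation}\label{eq:kappa}
\rho=\sqrt3\,\log\frac{C_1}{\beta}+\Big(\frac{C_2}{2-p}\Big)^{1/p},\qquad
\kappa=\frac{\rho}{\sqrt N},\qquad C_1=100,\quad C_2=125.
\end{equation}
The two radii of \citet{Chen} are $\varepsilon(\bm x)=\kappa\sigma$ and $\varepsilon'(\bm x)=\kappa\hat\sigma$.

\subsection{Comparison with a Logistic Sample}
Let $F$ be the distribution function of $\mu$, and let $T=F^{-1}\circ\Lambda$. The variables $X_i=\Lambda^{-1}(F(Y_i))$ are independent and standard logistic, and $Y_i=T(X_i)$ almost surely. Define
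\[
D=W_p(\hat\Lambda,\Lambda),\qquad \hat\Lambda=\frac1N\sum_i\delta_{X_i}.
\]
The law of $D$ depends only on $N$ and $p$.

\begin{lemma}\label{lem:compare}
The map $T$ is Lipschitz with constant $\Delta(\mu)\le2\sigma/\sqrt3$. Moreover, almost surely,
\begin{align}
W_p(\hat\mu,\mu)&\le\tfrac{2}{\sqrt3}\,D\,\sigma, \label{eq:true}\\
(1-2D)\,W_p(\hat\mu,\mu)&\le\tfrac{2}{\sqrt3}\,D\,\hat\sigma\qquad(N\ge2). \label{eq:sample}
\end{align}
\end{lemma}

By Lemma~\ref{lem:compare}, both radii are valid on a single event, namely that $D$ is small. The next lemma bounds the probability that this event fails.

\begin{lemma}\label{lem:logistic}
For every $N\ge1$, we have $\PP\big\{\tfrac{2}{\sqrt3}D\ge\tfrac56\kappa\big\}\le\beta$.
\end{lemma}

\subsection{Coverage of the True Distribution}
The factor $5/6$ in Lemma~\ref{lem:logistic} absorbs the factor $1-2D$ in \eqref{eq:sample}. This gives the main result.

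\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lc} and~\ref{as:lin}, for every decision $\bm x$ with $\sigma>0$, every $1\le p<2$, and every $\beta\in(0,1)$,
\begin{align}
\PP\{W_p(\hat\mu,\mu)\ge\kappa\sigma\}&\le\beta\qquad\text{for all }N\ge1, \label{eq:main1}\\
\PP\{W_p(\hat\mu,\mu)\ge\kappa\hat\sigma\}&\le\beta\qquad\text{for all }N\ge81\rho^2. \label{eq:main2}
\end{align}
\end{theorem}

Inequality \eqref{eq:main1} is Theorem~1 of \citet{Chen}, and solving it for $\beta$ gives their Lemma~1. Their Theorem~2 asserts, for bounded $\bm\xi$ and sufficiently large $N$, that the probability in \eqref{eq:main2} is at most
\[
\beta'=\inf_{0<k<1}\Big\{C_1\Big(\frac{\beta}{C_1}\Big)^{k}e^{\frac{1-k}{\sqrt3}\left(\frac{C_2}{2-p}\right)^{1/p}}
+2e^{-N\min\{C_3(1-k^2)^2\sigma^4,\;C_4(1-k^2)\sigma^2\}}\Big\}
\]
for some positive constants $C_3,C_4$. Bounding the two terms separately gives
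\begin{equation}\label{eq:betaprime}
\beta'\ge\beta+2e^{-NC_4\sigma^2}.
\end{equation}
Hence \eqref{eq:main2} implies their Theorem~2 for every choice of $C_3$ and $C_4$.

That theorem is stated only for large $N$. For completeness, we also cover every smaller sample size.

\begin{proposition}\label{prop:allN}
There is an absolute constant $c>0$ such that, in the setting of Theorem~\ref{thm:main},
\[
\PP\{W_p(\hat\mu,\mu)\ge\kappa\hat\sigma\}\le\beta+e^{-cN}\qquad\text{for all }N\ge2.
\]
\end{proposition}

By \eqref{eq:betaprime}, this bound is below $\beta'$ whenever $C_4\sigma^2\le c$. The model has finitely many feasible capacity decisions, so one constant $C_4$ serves for all of them. As in the original proof, $C_4$ depends on the scale of the problem.

\begin{remark}
We have not optimized the constants, and $81\rho^2$ exceeds $10^6$ when $p=1$. In practice one can simulate $D$. If $d<1/2$ and $\PP\{D>d\}\le\beta$, then by \eqref{eq:sample} the closed ball of radius $2d\hat\sigma/(\sqrt3(1-2d))$ contains $\mu$ with probability at least $1-\beta$.
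\end{remark}

\section{Reformulation and Out-of-sample Guarantee}\label{sec:reform}

We now turn coverage into a bound on the second-stage cost. Let
\[
\phi=\max\{WC,LS\},\qquad J=\frac1N\sum_ih(Y_i)+\phi\,\kappa\sqrt{\bm x^\top\widehat{\bm\Sigma}\bm x}.
\]
This is the value of the conic reformulation in Theorem~3 of \citet{Chen}.

\begin{proposition}\label{prop:reform}
For every $p\ge1$, we have $\sup\{\int h\,d\nu:W_p(\hat\mu,\nu)\le\kappa\hat\sigma\}\le J$. Equality holds for $p=1$.
\end{proposition}

The case $p=1$ is the one derived by duality in \citet{Chen}. It is an instance of a known identity for convex Lipschitz losses (\citealp{MEK}; \citealp[Proposition~6.17]{KSW}), and we include the standard direct argument. Only the inequality is needed for the final result.

\begin{theorem}\label{thm:oos}
Under Assumptions~\ref{as:lc} and~\ref{as:lin}, for every decision $\bm x$, every $1\le p<2$, every $\beta\in(0,1)$, and every $N\ge81\rho^2$,
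\[
\PP\Big\{\int h\,d\mu\le J\Big\}\ge1-\beta\ge1-\beta'.
\]
For every $N\ge2$, the probability is at least $1-\beta-e^{-cN}$.
\end{theorem}

Theorem~\ref{thm:oos} contains Theorem~4 of \citet{Chen}. In both, $\bm x$ is fixed before the data are drawn. To cover a decision chosen from the data, divide $\beta$ in \eqref{eq:kappa} by the number of feasible capacity decisions and take a union bound.

\section{Conclusion}\label{sec:concl}

The radius guarantee follows from two properties of the Gini mean difference. It bounds the slope of the monotone map from the logistic law to a log-concave law, and it changes by at most twice the Wasserstein distance. The first property leaves only one distribution to analyze. The second makes a separate analysis of the sample variance unnecessary at large sample sizes. Finding the smallest valid multiplier $\kappa$ for the small samples met in planning is a natural next question.

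\appendix

\section{Proofs for Section~\ref{sec:set}}\label{app:set}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\bar F=1-F$. We work on the open interval $\{0<F<1\}$, where the density $f$ of $\mu$ is positive and continuous. For $s>0$, concavity of $\log f$ makes $f(y-s)/f(y)$ nondecreasing in $y$ and $f(y+s)/f(y)$ nonincreasing in $y$. Integrating over $s$ gives the familiar fact that $F/f$ is nondecreasing and $\bar F/f$ is nonincreasing \citep{BB}. Since $\Delta(\mu)=2\int F\bar F$, for every $y$ in the interval we obtain
\[
\Delta(\mu)=\int_{t<y}\frac{\bar F}{f}\,d(F^2)+\int_{t>y}\frac{F}{f}\,d(-\bar F^2)
\ge\frac{\bar F(y)F(y)^2+F(y)\bar F(y)^2}{f(y)}=\frac{F(y)\bar F(y)}{f(y)}.
\]
At $y=T(v)$ the right-hand side is $T'(v)$, because $\Lambda'=\Lambda(1-\Lambda)$. So $T$ is $\Delta(\mu)$-Lipschitz. It sends $\Lambda$ to $\mu$ and $\hat\Lambda$ to $\hat\mu$, and therefore
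\begin{equation}\label{eq:chain}
W_p(\hat\mu,\mu)\le D\,\Delta(\mu)\le D\big(\Delta(\hat\mu)+2W_p(\hat\mu,\mu)\big).
\end{equation}
For the second inequality, take independent copies $(A,B)$ and $(A',B')$ of any coupling of $\mu$ and $\hat\mu$. Then average $|A-A'|\le|B-B'|+|A-B|+|A'-B'|$ and use $W_1\le W_p$.

Finally, let $\nu$ have finite variance and quantile function $Q$, and let $U,U'$ be independent and uniform on $(0,1)$. The Cauchy--Schwarz inequality gives the bound of \citet{Plackett},
\[
\Delta(\nu)=\E\big[(Q(U)-Q(U'))\operatorname{sign}(U-U')\big]=2\Cov\big(Q(U),2U-1\big)\le\tfrac2{\sqrt3}\sqrt{\Var\nu}.
\]
We have $\Var\mu=\sigma^2$ and $\Var\hat\mu\le\hat\sigma^2$, so \eqref{eq:chain} yields \eqref{eq:true} and \eqref{eq:sample}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
Put $Z=\sqrt N D$ and $m=(64/(2-p))^{1/p}$.

\emph{Step 1: $\PP\{Z>m\}\le1/4$.} Let $X_{(1)}\le\dots\le X_{(N)}$ be the order statistics. Since $\Lambda(X_{(i)})$ has the Beta$(i,N+1-i)$ law, $X_{(i)}$ is distributed as $\log A-\log B$ for independent gamma variables $A,B$ with shapes $i$ and $N+1-i$. Here $\Var\log A=(\log\Gamma)''(i)=\sum_{j\ge i}j^{-2}\le2/i$, and likewise for $B$.

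Let $X'$ be an independent logistic sample and $I$ an independent uniform index. Given $X$, the pair $(X_{(I)},X'_{(I)})$ couples $\hat\Lambda$ with $\Lambda$. Also $\E(X_{(i)}-X'_{(i)})^2=2\Var X_{(i)}$. By concavity and subadditivity of $t\mapsto t^{p/2}$,
\[
\E D^p\le\frac1N\sum_{i=1}^N\Big(\frac4i+\frac4{N+1-i}\Big)^{p/2}
\le\frac{8}{N}\sum_{i=1}^Ni^{-p/2}\le\frac{16}{2-p}\,N^{-p/2}.
\]
Markov's inequality proves the claim.

\emph{Step 2: $\Var\psi(X_1)\le4\,\E\psi'(X_1)^2$ for bounded Lipschitz $\psi$.} The substitution $u=\tanh(v/2)$ turns the logistic law into the uniform law on $(-1,1)$. Put $q(u)=\psi(v)-\psi(0)$, so that $2\psi'(v)=(1-u^2)q'(u)$. Almost everywhere,
\[
(1-u^2)^2q'^2-q^2=\Big((1-u^2)q'-\frac qu\Big)^2+\Big(\frac{1-u^2}{u}\,q^2\Big)'.
\]
The last term integrates to zero over $(-1,0)$ and over $(0,1)$, because $q$ is bounded and $q(u)=O(u)$ at $0$. Hence $\E(\psi(X_1)-\psi(0))^2\le4\,\E\psi'(X_1)^2$, which proves the claim.

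\emph{Step 3: the tail.} Moving the sample by a vector $\bm v\in\R^N$ changes $D$ by at most $(\frac1N\sum_i|v_i|^p)^{1/p}\le\|\bm v\|_2/\sqrt N$. So $Z$ is a $1$-Lipschitz function of the sample. For $z>0$, the function $H=\exp(\frac25\min\{Z,z\})$ is bounded and Lipschitz, with $\|\nabla H\|_2\le\frac25H$ almost everywhere.

For a square-integrable function of independent variables, $\Var H\le\sum_i\E\Var_iH$, where $\Var_i$ is the variance in the $i$th variable alone. This is the Efron--Stein inequality \citep[Theorem~3.1]{BLM}. With Step~2 it gives $\Var H\le\frac{16}{25}\E H^2$, which is the first inequality in
\[
\tfrac35\sqrt{\E H^2}\le\E H\le e^{2m/5}+\tfrac12\sqrt{\E H^2}.
\]
The second follows by splitting on $\{Z\le m\}$ and using Step~1 with the Cauchy--Schwarz inequality. Thus $\E H^2\le100e^{4m/5}$, and
\[
\PP\{Z\ge z\}\le e^{-4z/5}\,\E H^2\le100\,e^{-4(z-m)/5}.
\]
The event in the lemma is $\{Z\ge z\}$ with $z=\frac{5\sqrt3}{12}\rho$. Since $125\big(\frac{5\sqrt3}{12}\big)^p\ge125\cdot\frac{25}{48}>64$, we have $z\ge\frac54\log(100/\beta)+m$. The bound is therefore at most $\beta$.
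\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:logistic}, the event $\frac2{\sqrt3}D<\frac56\kappa$ has probability at least $1-\beta$. On this event \eqref{eq:true} gives $W_p(\hat\mu,\mu)<\frac56\kappa\sigma$, which proves \eqref{eq:main1}. If $N\ge81\rho^2$, then $\kappa\le\frac19$, so on the same event $2D<\frac{5\sqrt3}{54}<\frac16$. Since $\hat\sigma>0$ almost surely, \eqref{eq:sample} gives $\frac56W_p(\hat\mu,\mu)<\frac56\kappa\hat\sigma$, which proves \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:allN}]
We have just shown that $W_p(\hat\mu,\mu)<\frac56\kappa\sigma$ with probability at least $1-\beta$. As $(\frac56)^2<\frac34$, it suffices to prove $\PP\{\hat\sigma^2\le\frac34\sigma^2\}\le e^{-cN}$.

Let $V=(Y_1-Y_2)^2/(2\sigma^2)$. Then $\E V=1$, and Lemma~\ref{lem:compare} gives $\E V^2\le M:=\frac49\E(X_1-X_2)^4$, a finite absolute constant. Put $n=\lfloor N/2\rfloor\ge N/3$. Following \citet{Hoeffding}, write $n\hat\sigma^2/\sigma^2$ as the average over all permutations $\pi$ of $\sum_{j\le n}(Y_{\pi(2j-1)}-Y_{\pi(2j)})^2/(2\sigma^2)$. Each such sum consists of $n$ independent copies of $V$. Jensen's inequality and the bound $e^{-t}\le1-t+t^2/2$ for $t\ge0$ give, for $\lambda>0$,
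\[
\PP\{\hat\sigma^2\le\tfrac34\sigma^2\}\le e^{3\lambda n/4}\big(\E e^{-\lambda V}\big)^n\le e^{-n(\lambda/4-\lambda^2M/2)}.
\]
Taking $\lambda=1/(4M)$ proves the proposition with $c=1/(96M)$.
\end{proof}

\section{Proofs for Section~\ref{sec:reform}}\label{app:reform}

\citet{Chen} define $\phi$ as the largest value of $|\gamma|$ subject to $-WC\le\gamma\le LS$ and, for each $g$,
\[
\tau_g^1+\tau_g^2=1,\qquad \gamma+DA_g\tau_g^1-UA_g\tau_g^2=\mu_g^1-\mu_g^2,\qquad \tau_g^1,\tau_g^2,\mu_g^1,\mu_g^2\ge0.
\]
The displayed constraints can be met for every $\gamma$, so their constant equals $\max\{WC,LS\}$.

\begin{proof}[Proof of Proposition~\ref{prop:reform}]
By \eqref{eq:h}, $h$ is a minimum of $\phi$-Lipschitz functions and is therefore $\phi$-Lipschitz. Hence $\int h\,d\nu\le\int h\,d\hat\mu+\phi W_p(\hat\mu,\nu)$, which gives the inequality.

Now let $p=1$. Choose the sign in $b=\pm\kappa\hat\sigma$ so that $\ell(b)=\phi\kappa\hat\sigma$. For $0<\eta<1$, form $\nu_\eta$ by translating a fraction $\eta$ of each atom of $\hat\mu$ by $b/\eta$. Then $W_1(\hat\mu,\nu_\eta)\le\kappa\hat\sigma$. The adjustments in \eqref{eq:h} range over a bounded set, so $h-\ell$ is bounded. As $\eta\downarrow0$,
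\[
\int h\,d\nu_\eta-\int h\,d\hat\mu=\eta\big(\ell(b/\eta)+O(1)\big)\longrightarrow\phi\kappa\hat\sigma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oos}]
By Proposition~\ref{prop:reform}, $\int h\,d\mu\le J$ whenever $W_p(\hat\mu,\mu)\le\kappa\hat\sigma$. This event has probability one if $\sigma=0$. Otherwise, apply \eqref{eq:main2} and \eqref{eq:betaprime} for $N\ge81\rho^2$, and Proposition~\ref{prop:allN} for general $N\ge2$.
\end{proof}

\end{document}
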